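# Quantified Linear Programs with two, three and four constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Quantified Linear Program (QLP) is a system of linear inequalities whose variables are quantified, existentially or universally, over given intervals. We ask how many inequalities it takes to make such a program hard. The intervals are bounded and are not counted as constraints, the numbers of variables and alternations are unrestricted, and the data are written in binary. We show that the problem is solvable in polynomial time with at most two constraints, `PSPACE-complete` with three, and `EXPTIME-complete` with four or more. In particular, the general problem is `EXPTIME-complete`. Both lower bounds come from one simulation, in which $d+2$ constraints evaluate a circuit over convex piecewise linear functions of $d$ variables. We also show that `EXPTIME`-completeness persists for totally unimodular matrices with a fixed, larger number of rows.

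## 1 Introduction

Subramani [Sub03] describes a QLP as a game on a board, which holds the current right-hand side of the constraint system. Each move subtracts a multiple of one column from the board. His decision procedure eliminates the variables one at a time, and its cost is governed by the constraints that it derives. This suggests a question which does not seem to have been asked: *how small can the board be before the game becomes easy?*

With one constraint, both players move greedily. With any fixed number of constraints, the game still appears too simple to compute anything. The position is a fixed-length vector, every move translates it, and nothing is tested until the end. Nevertheless, four constraints are as hard as any number. We prove the following, for programs with bounded ranges and binary data:

1. QLPs with at most two constraints can be decided in polynomial time.
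2. Deciding QLPs with three constraints is `PSPACE-complete`.
3. Deciding QLPs with four constraints is `EXPTIME-complete`. Such a program can have a unique winning first move that takes exponentially many bits to write.
4. For some constant $m_0$, deciding QLPs with $m_0$ constraints and a totally unimodular matrix is `EXPTIME-complete`.

Section §2 fixes the definitions, and Section §3 discusses earlier work. Section §4 gives an algorithm that compiles circuits into QLPs, and Section §5 proves it correct. Section §6 bounds its running time and proves the upper bounds. Section §7 derives the classification, and Section §8 lists some open problems.

## 2 Problem Statement

An $m$-QLP is a query

$$Q_1 z_1\in[l_1,u_1]\ \ldots\ Q_n z_n\in[l_n,u_n]\quad \mathbf{A}\cdot z\le b, \tag{1}$$

where

- each $Q_j$ is $\exists$ or $\forall$;
- $\mathbf A$ is a rational $m\times n$ matrix and $b$ is a rational $m$-vector;
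- $l_j\le u_j$ are rational numbers.

This is System (1) of [Sub03]. Strict alternation and non-negativity can be restored by dummy variables and shifts, without changing $m$. All reductions are polynomial time many-one reductions. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector.

### 2.1 Games and Winning Sets

A *move* is a rational segment $[p,q]\subset\mathbb R^m$ that belongs to the existential player $\mathbf X$ or to the universal player $\mathbf Y$. Its owner picks a point of the segment and subtracts it from the *board*, which is a vector in $\mathbb R^m$. A *game* is a sequence of moves, and $\mathbf X$ wins if the final board is non-negative.

Query (1) is a game with initial board $b$. Conversely, a move is a variable in $[0,1]$ with column $q-p$, once $p$ is absorbed into $b$.

The *winning set* $W$ of a game consists of the initial boards from which $\mathbf X$ can force a win. The *weight* $\Lambda$ is the sum of $\max(\|p\|,\|q\|)$ over all moves, rounded up to an integer. We always build games backwards, by prepending moves.

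**Lemma 2.1** *The following hold for every game.*

(a) *$W$ is a polyhedron and $W+\mathbb R^m_+=W$. Prepending the move $[p,q]$ replaces $W$ by*
$$W+[p,q]\ \ \text{(existential move)},\qquad (W+p)\cap(W+q)\ \ \text{(universal move)}. \tag{2}$$

(b) *Every entry of a winning board is at least $-\Lambda$. Lowering to $\Lambda$ an entry that exceeds $\Lambda$ does not change the winner.*

(c) *If $b_k\ge\Lambda$ for all $k\ne i$, then $b\in W$ if and only if $b_i\ge\mu_i$, where $\mu_i=\sum_{\exists}\min(p_i,q_i)+\sum_{\forall}\max(p_i,q_i)$.*

**Proof:** The empty game has $W=\mathbb R^m_+$. Part (a) follows by induction, since a segment lies in a convex set whenever its endpoints do. A play changes each entry by at most $\Lambda$, which gives (b). In (c) only row $i$ matters, so both players move greedily. □

### 2.2 Convex Circuits

**Definition 2.1** *A convex circuit in $d$ variables is a sequence of functions $f_1,\ldots,f_N:\mathbb R^d\to\mathbb R$, with output $f_N$. Each is either an affine function, or is obtained from earlier members $f,g$ by one of the gates*
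$$f(x+v),\qquad \alpha f+\beta g\ \ (\alpha,\beta\ge0),\qquad \max(f,g),\qquad f^v(x)=\min_{0\le z\le1}f(x+zv).$$
*All coefficients and vectors are rational and are written in binary.*

These functions are convex and piecewise linear. Going through the gates, we can compute an integer $L$ of polynomial length such that every $f_j$ is $L$-Lipschitz and satisfies $|f_j(x)|\le L(1+\|x\|)$.

## 3 Motivation and Related Work

An $m$-QLP describes a long sequence of decisions and disturbances that draw on $m$ resources. Recursion (2) is the alternating sum of Pontryagin [Pon67], which also underlies minimax reachability in control [BR71]. Our results therefore locate the dimensions at which these sums become hard to evaluate exactly. Minkowski games [LPR16] have similar moves, but have infinite duration.

Subramani [Sub03] shows that QLPs with quantifier string $\forall^*\exists^*$ are `coNP-complete`, and asks for the complexity of the general problem. Lorenz, Martin and Wolf [LMW10] also leave its hardness open. We know of no published lower bound beyond `coNP`, even with an unbounded number of constraints. Two-stage problems are classified in [PKGH26]. Stronger lower bounds are known after adding implication [ERSW14] or integrality [CH17], both of which destroy convexity.

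The closest exponential time lower bound that we know is due to Zhao, Zhao and Gan [ZZG26, §11]. Using differences of convex functions, they show that it is `EXPTIME-complete` to compare the running time of a real linear-constraint loop with a binary threshold. Such a loop imposes its constraints at every step. The usual way to express a long run by quantifiers is the doubling of Savitch [Sav70], which spends fresh constraints at every level. Our main task is to do without fresh constraints.

Our results conflict with two earlier assertions. Membership of the general problem in `PSPACE` is asserted in [Sub03, Theorem 5.2] and [LMW10], on the ground that polynomially many bits suffice for each move. Corollary (7.1) refutes that ground, and by Theorem (7.3) the membership would imply `PSPACE = EXPTIME`. Polynomial solvability for totally unimodular matrices is asserted in [Sub03, Lemma 6.3]. Theorem (7.4) refutes this unconditionally, since `P` $\ne$ `EXPTIME`.

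We borrow several ideas. Lifting discrete data to a paraboloid is standard in computational geometry. The self-similarity behind Lemma (7.3) is the one used by Yarotsky [Yar17]. Lemma (7.4) adapts the composition of differences of convex functions, which goes back to Hartman [Har59].

## 4 The Compilation Algorithm

Fix $d\ge1$ and let $m=d+2$. Write a board as $(x,r)$, with $x\in\mathbb R^d$ and $r\in\mathbb R^2$. For each $x$, the set $P(x)=\{r:(x,r)\in W\}$ is a polygon. The idea is to use each normal direction of this polygon as a memory cell that holds a function of $x$. Two rows then supply as many cells as we need.

The *profile* of a game is
$$H(x,t)=\mathbf 1\cdot x+\min\{(1-t)r_1+tr_2:\ r\in P(x)\},\qquad 0\le t\le1,$$
with value $+\infty$ if $P(x)$ is empty. Otherwise, by Lemma (2.1), the minimum is attained in $[-\Lambda,\Lambda]^2$, so $H(x,\cdot)$ is concave and $2\Lambda$-Lipschitz. Since $P(x)$ is closed upwards,
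$$(x,r)\in W\iff \mathbf 1\cdot x+(1-t)r_1+tr_2\ge H(x,t)\ \text{ for all }t\in[0,1]. \tag{3}$$

For a vector $v$ and an affine function $\omega(t)$, put
$$s(v,\omega)=(-v,\ \omega(0)+\mathbf 1\cdot v,\ \omega(1)+\mathbf 1\cdot v).$$
Substitution shows that $W+s(v,\omega)$ has profile $H(x+v,t)+\omega(t)$. Thus the one-point move $\{s(v,\omega)\}$, the existential move $[0,s(v,\omega)]$ and the universal move $[0,s(0,\omega)]$ produce, respectively, the profiles

$$H(x+v,t)+\omega(t), \tag{4}$$
$$\min_{0\le z\le1}\,\bigl[H(x+zv,t)+z\,\omega(t)\bigr], \tag{5}$$
$$\operatorname{cav}\bigl(H(x,\cdot)+\max(0,\omega)\bigr). \tag{6}$$

Here $\operatorname{cav}$ is the least concave majorant on $[0,1]$. Formula (6) follows from (3), because $\operatorname{cav}$ is the infimum of the affine majorants.

**Definition 4.1** *A game stores the list $(g_1,\ldots,g_k)$ on radius $R$ if we know rational positions $0<t_1<\cdots<t_k<1$ and offsets $c_j$ such that $H(x,t_j)=g_j(x)+c_j$ whenever $\|x\|\le R$.*

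Only neighbouring cells can be combined, so a list is suited to formulas rather than circuits. We therefore pack the circuit into a single function, and update that function by formulas.

**Definition 4.2** *An expression is a formula whose leaves all denote one function $\Phi$. Its operations are translation, addition of a constant, $f\mapsto f^v$, convex combination of two arguments, and maximum of two arguments. Its size is its number of nodes, where the first argument of every maximum is counted twice, recursively.*

**Function** COMPILE$(f_1,\ldots,f_N)$

1. Compute $\Phi_0$ and the expressions $E_0,\ldots,E_N$ of Lemma (5.4). Let $\Phi_{i+1}=E_i(\Phi_i)$.
2. Let $R=1+4\sum\|v\|$, summed over all vectors in the expressions, with multiplicities as in Definition (4.2).
3. Build a game that stores $(\Phi_0,\Phi_0)$ on radius $R$, by Lemma (5.3).
4. **For** $i=0$ **to** $N$, use the operations of Lemma (5.2) as follows:
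   - Insert copies of $\Phi_i$ between the two stored ones, until there are $2\cdot\mathrm{size}(E_i)$.
   - Evaluate $E_i$ on each half of the list and delete unused copies, leaving $(\Phi_{i+1},\Phi_{i+1})$.
5. Subtract $2\Lambda|t-t_1|$ from the profile by Lemma (5.1), and **return** the game.

*Algorithm 4.1: Compiling a convex circuit into a game with $d+2$ rows*

An expression is evaluated recursively on a block of consecutive copies, so that the arguments of each operation end up adjacent. For $\max(E,E')$ we evaluate $E$, $E'$ and $E$ again, in that order.

## 5 Correctness

**Lemma 5.1** *Let $\varphi$ be a continuous, rational, piecewise linear function on $[0,1]$ with $k$ breakpoints. Prepending $k+1$ moves replaces $H(x,\cdot)$ by $\operatorname{cav}(H(x,\cdot)+\varphi)$, for every $x$ with $P(x)\neq\emptyset$.*

**Proof:** Write $\varphi=\omega_0+\sum_i\min(0,\omega_i)+\sum_i\max(0,\omega_i')$, with all $\omega$'s affine. Add $\omega_0$ by (4), then the minima by (5) with $v=0$, and then the maxima by (6).

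It remains to see that $\operatorname{cav}(\operatorname{cav}g+\psi)=\operatorname{cav}(g+\psi)$ for convex $\psi$. If $u$ is concave, so is $u-\psi$. Hence $u\ge g+\psi$ if and only if $u\ge\operatorname{cav}g+\psi$. □

**Lemma 5.2** *Suppose that a game stores $k$ functions, each $d$-Lipschitz, on radius $R$. By prepending $O(k)$ moves we can do any of the following, keeping the rest of the list.*

(a) *Replace an entry $g$ by $g(\cdot+v)$ or by $g^v$. The radius becomes $R-2\|v\|$.*

(b) *Insert, between two adjacent entries, a convex combination of them with positive weights.*

(c) *Replace three consecutive entries $g,g',g$ by $\max(g,g')$.*

*Deleting an entry, or adding a constant to it, needs no moves. All entries remain $d$-Lipschitz.*

**Proof:** Let $T=\{0,t_1,\ldots,t_k,1\}$, and let $\eta$ be the smallest gap in $T$.

(a) Let $\tau$ be a point of $T$ or the midpoint of a gap. Apply (5) with $\omega(t)=2d\|v\|(\tau-t)/\eta$. There are three cases:

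- If $t_j<\tau$, then $\omega(t_j)\ge d\|v\|$. So $z=0$ is optimal and $g_j$ is unchanged.
- If $t_j>\tau$, then $\omega(t_j)\le-d\|v\|$. So $z=1$ is optimal and $g_j$ becomes $g_j(\cdot+v)$, with offset $c_j+\omega(t_j)$.
- If $t_j=\tau$, then $g_j$ becomes $g_j^v$.

To translate entry $J$, take $\tau$ in the gap before $t_J$. To minimize it, take $\tau=t_J$. In both cases a second move, with $-v$ and with $\tau$ in the gap after $t_J$, restores the later entries. Each of the two moves costs $\|v\|$ in radius.

(b) Fix $x$ with $\|x\|\le R$, and let $u$ be the piecewise linear interpolant of $H(x,\cdot)$ on $T$. It is concave. The difference $H(x,\cdot)-u$ is $4\Lambda$-Lipschitz and vanishes on $T$. For $\varphi=-4\Lambda\operatorname{dist}(t,T)$ we therefore have $H(x,\cdot)+\varphi\le u$, with equality on $T$. So Lemma (5.1) turns the profile into $u$. The position $\alpha t_J+(1-\alpha)t_{J+1}$ now holds $\alpha g_J+(1-\alpha)g_{J+1}$, with a known offset.

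(c) Let the entries have indices $J-1,J,J+1$. First turn the profile into $u$, as in (b). Let $\bar c$ be the value at $t_J$ of the line through $(t_{J-1},c_{J-1})$ and $(t_{J+1},c_{J+1})$. Let $\zeta$ be linear on each gap, equal to $\bar c-c_J$ at $t_J$, and zero on the rest of $T$.

At $t_J$, the function $u+\zeta$ has value $g'(x)+\bar c$, while its chord over $[t_{J-1},t_{J+1}]$ has value $g(x)+\bar c$. Obtain $\tilde u$ from $u+\zeta$ by substituting the chord on this interval if the chord is higher. The slopes of $\tilde u$ are at most $M=2\Lambda+|\bar c-c_J|/\eta$ in absolute value, and $\tilde u$ is concave near $t_J$.

Put $\sigma(t)=M\sum_{j\ne J}|t-t_j|$. Then $\tilde u-\sigma$ is concave. Since $\sigma$ is affine on $[t_{J-1},t_{J+1}]$, every concave majorant of $u+\zeta-\sigma$ dominates $\tilde u-\sigma$. The function $\varphi=\zeta-\sigma$ does not depend on $x$, so Lemma (5.1) produces the profile $\tilde u-\sigma$. Its value at $t_J$ is $\max(g(x),g'(x))+\bar c-\sigma(t_J)$. At the other positions only the offsets change. □

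**Lemma 5.3** *Let $\rho,R>0$ be rational, and let $\Phi_0(x)=\sum_{k=1}^d\max(0,|x_k|-\rho)$. A game with $3d$ moves stores $(\Phi_0,\Phi_0)$ on radius $R$.*

**Proof:** The empty game has profile $\sum_kx_k$ for $x\ge0$, and $+\infty$ elsewhere. We treat each summand separately.

Applying (5) with $v=2\rho e_k$ and $\omega=0$ turns it into $\max(0,x_k)$ on $x_k\ge-2\rho$. Applying (5) with $v=Re_k$ and $\omega=R$ gives $\max(-x_k-2\rho,0,x_k)$ on $x_k\ge-2\rho-R$. Applying (4) with $v=-\rho e_k$ and $\omega=0$ gives $\max(0,|x_k|-\rho)$ on $x_k\ge-\rho-R$. The profile does not depend on $t$, so we may take $t_1=1/3$ and $t_2=2/3$. □

**Lemma 5.4** *Given a convex circuit $f_1,\ldots,f_N$, we can compute in polynomial time numbers $\rho_0,\gamma>0$ and expressions $E_0,\ldots,E_N$ of size $O(N)$ with the following property. Let $\Phi_0$ be as in Lemma (5.3) with $\rho=\rho_0$, and let $\Phi_{i+1}=E_i(\Phi_i)$. Then $\Phi_{N+1}=\gamma f_N$ on $[-1,1]^d$.*

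**Proof:** Scaling the affine members of the circuit by a positive factor scales every $f_j$ by that factor. We may thus assume that $|f_j(x)|\le(1+\|x\|)/(16N+20)$. Let $V$ bound the norms of the vectors in the gates. Put $\rho_N=1$ and $\rho_i=(8N+9)\rho_{i+1}+V$.

The *slots* of stage $i$ are the integer vectors $\pm e_1,\ldots,\pm e_d$ and $2e_1,\ldots,(i+1)e_1$. Put $g_{\pm e_k}=0$, $g_{(j+1)e_1}=f_j$ and $G_a(x)=g_a(x)+a\cdot x$. We maintain known numbers $\gamma_i>0$ and $c_{i,a}$ such that
$$\Phi_i(4\rho_ia+x)=\gamma_iG_a(x)+c_{i,a}\quad\text{for every slot $a$ of stage $i$ and all }\|x\|\le\rho_i. \tag{7}$$
For $i=0$ this holds with $\gamma_0=1$ and $c_{0,a}=3\rho_0$.

*Unpacking.* Assume (7). Let $u$ be an affine function plus a non-negative combination of at most two of $f_1,\ldots,f_i$. Up to a constant, $u$ is a non-negative combination of $O(d)$ of the $G_a$. Since $G_{e_1}+G_{-e_1}=0$, the sum of the coefficients can be raised to any larger number $w$. By (7), an expression of size $O(d)$ in $\Phi_i$ then equals $(\gamma_i/w)u$ on radius $\rho_i$. One integer $w$ of polynomial length, depending only on the circuit, serves for all the functions $u$ that we use. For $i=N$, the choice $u=f_N$ gives $E_N$.

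*Applying a gate.* Let $i<N$. If $f_{i+1}$ is affine or a non-negative combination, it is one of the functions $u$. Otherwise, apply its gate to the expressions for its arguments. Either way we obtain $(\gamma_i/w)f_{i+1}$ on radius $\rho_i-V$.

Put $\rho=\rho_{i+1}$ and $\gamma_{i+1}=\gamma_i/(2w)$. For each slot $a$ of stage $i+1$, average the expressions for $(\gamma_i/w)g_a$ and $(\gamma_i/w)\,a\cdot x$. This gives $\gamma_{i+1}G_a$ on radius $\rho_i-V=(8N+9)\rho$.

*Packing.* Let
$$F(x)=\max_a\,\bigl[G_a(x-4\rho a)+2\rho|a|^2\bigr],$$
where $a$ ranges over the slots of stage $i+1$. Nest the maxima in their second arguments. Since $\|a\|\le N+1$, we obtain an expression $E_i$ of size $O(N)$ that equals $\gamma_{i+1}F$ on radius $(4N+5)\rho$.

This radius covers every point $4\rho a'+x$ with $a'$ a slot and $\|x\|\le\rho$. At such a point, the term of slot $a$ equals
$$g_a\bigl(4\rho(a'-a)+x\bigr)+a'\cdot x+2\rho|a'|^2+\bigl[(a-a')\cdot x-2\rho|a-a'|^2\bigr].$$
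The first summand has absolute value at most $\rho/2$, by our scaling. For $a\ne a'$ the bracket is at most $-\rho|a-a'|^2\le-\rho$, because $a-a'$ is integral. So the term of $a'$ attains the maximum, and (7) holds at stage $i+1$ with $c_{i+1,a'}=2\gamma_{i+1}\rho|a'|^2$. The displayed formulas show that all numbers have polynomial length. □

**Theorem 5.1** *Fix $d\ge1$. Given a convex circuit in $d$ variables with output $f$, Algorithm (4.1) yields a game with $d+2$ rows and rationals $\gamma>0$ and $c$ such that, for all $x\in[-1,1]^d$ and $y\in\mathbb R$,*
$$f(x)\le y\iff (x,\ \gamma y+c-\mathbf 1\cdot x,\ \gamma y+c-\mathbf 1\cdot x)\in W.$$

**Proof:** The function $\Phi_0$ is $d$-Lipschitz, so Lemma (5.2) applies throughout Step 4. By the choice of $R$, the final radius is at least $1$. By Lemma (5.4), we then have $H(x,t_1)=\gamma f(x)+c$ on $[-1,1]^d$, with $c$ known. Step 5 keeps this value and makes it the maximum of $H(x,\cdot)$. The claim follows from (3). □

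## 6 Analysis

**Lemma 6.1** *Algorithm (4.1) runs in polynomial time.*

**Proof:** There are $O(N^2)$ list operations, each with $O(N)$ moves. An insertion multiplies a common denominator of the positions by the denominator of one weight, and copies can be inserted at midpoints. So all positions have polynomial length.

Each operation forms its moves and offsets from $\Lambda$, the old offsets and the constants of the expressions. It uses absolute values and linear combinations, whose coefficients depend only on the positions and on $v$. Hence one operation multiplies the largest magnitude, and a common denominator, by at most $2^{\mathrm{poly}}$, for a fixed polynomial in the input size. All numbers therefore have polynomial length. □

We now turn to the cost of deciding a QLP. After scaling, we may assume that all moves have integral endpoints. As in [Sub03], we maintain a list of inequalities $\nu\cdot b\ge\beta$ that describes $W$. A universal move adds $\max(\nu\cdot p,\nu\cdot q)$ to each $\beta$. An existential move is a Fourier-Motzkin step.

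**Lemma 6.2** *For $m=2$, such a list can be computed in polynomial time.*

**Proof:** Consider an existential move. Every edge of $W+[p,q]$ is parallel to an edge of $W$ or to $q-p$, and has a non-negative normal. If $q\ne p$ and $q-p$ has a non-zero normal $\nu\ge0$, append the inequality $\nu\cdot b\ge\min_{b'\in W}\nu\cdot b'$. Then add $\min(\nu\cdot p,\nu\cdot q)$ to the right-hand side of each inequality in the list. The result describes $W+[p,q]$.

There are at most $n+2$ inequalities, and their normals are read off the input. By duality, a new right-hand side is a combination of at most two old ones, with coefficients that are ratios of minors of normals. So each move multiplies the largest magnitude and a common denominator by at most $2^{\mathrm{poly}}$. □

**Lemma 6.3** *Deciding $3$-QLPs is in* `PSPACE`.

**Proof:** The polyhedron $W$ is pointed and full-dimensional. If it has $F$ facets, then by planarity it has at most $3F$ edges. A universal move does not increase $F$. A facet of $W+[p,q]$ either has the normal of a facet of $W$, or is the sum of an edge of $W$ and $[p,q]$. So there are never more than $3\cdot4^n$ facets.

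After each step, discard trivial inequalities and repetitions up to a positive factor. Then discard every inequality that is implied by at most three others. By Farkas' lemma and Carathéodory's theorem, exactly the facet inequalities remain. With integer coefficients, a step takes bit length $\ell$ to at most $2\ell+\mathrm{poly}$. Every list therefore has length $2^{\mathrm{poly}}$.

A step loops over a constant number of indices, and for each choice performs a constant number of integer additions, multiplications and comparisons. It can thus be carried out in space logarithmic in the length of its input. Compose the $n$ steps and the final membership test, recomputing the bits of intermediate lists on demand. This takes polynomial space. □

**Lemma 6.4** *Deciding QLPs with any number of constraints is in* `EXPTIME`.

**Proof:** By (2), $\mathbf Y$ may be confined to endpoints. Introduce a copy of each existential variable for each sequence of earlier choices of $\mathbf Y$, and impose the constraints on each complete sequence. This linear program has size $2^n\cdot\mathrm{poly}$, and it is feasible exactly when the QLP is true. Linear programs are solvable in polynomial time [Sch86]. □

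## 7 A taxonomy of QLPs by number of constraints

**Theorem 7.1** *QLPs with at most two constraints can be decided in polynomial time.*

**Proof:** Test $b$ against the list of Lemma (6.2). □

### 7.1 Three Constraints

**Lemma 7.1** *For convex circuits in one variable with output $f$, deciding whether $f(0)\le0$ is* `PSPACE-hard`.

**Proof:** We use quantified subset sum (see [Tra06]): given integers $a_0,\ldots,a_n$, decide
$$Q_1z_1\in\{0,1\}\ldots Q_nz_n\in\{0,1\}\quad \textstyle\sum_{j\ge1}a_jz_j=a_0.$$
To recall why this is `PSPACE-hard`, take a quantified 3CNF formula. The number $\ell_c$ of true literals in clause $c$ is affine in the variables. Add innermost existential bits $u_c,u_c'$, and require $\sum_c10^c(\ell_c+u_c+u'_c)=\sum_c3\cdot10^c$.

Choose $k$ with $2^k\ge\sum_j|a_j|$. Let $p_0(s)=|s|$ and $p_{i+1}(s)=p_i(s)+p_i(s-2^i)$. Then
$$q(s)=p_{k+1}(s+2^k)-s-4^k=\sum_{j=-2^k}^{2^k-1}|s-j|-s-4^k$$
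equals $s^2$ at all integers $|s|\le2^k$.

Let $\chi_i(s)\in\{0,1\}$ be the truth value of the sentence that remains when $z_1,\ldots,z_i$ have been fixed with partial sum $s$. We construct functions $f_i$ with
$$f_i(s)=s^2+2^{i-n}\chi_i(s)\quad\text{for all integers }|s|\le|a_1|+\cdots+|a_i|.$$
Start with $f_n=\max(q,\ 2a_0s-a_0^2+1)$. Given $f_i$, put $\tilde f(s)=f_i(s+a_i)-2a_is-a_i^2$. On the range required for $f_{i-1}$, this equals $s^2+2^{i-n}\chi_i(s+a_i)$. So we may take
$$f_{i-1}=\tfrac12\bigl(q+\max(f_i,\tilde f)\bigr)\ \text{ if }Q_i=\exists,\qquad f_{i-1}=\max\bigl(q,\ \tfrac12(f_i+\tilde f-2^{i-n})\bigr)\ \text{ if }Q_i=\forall.$$
The sentence is false exactly when $f_0(0)\le0$, and `PSPACE` is closed under complement. □

**Theorem 7.2** *Deciding $3$-QLPs is* `PSPACE-complete`.

**Proof:** Hardness follows from Lemma (7.1), Theorem (5.1) with $d=1$, and Lemma (6.1). Membership is Lemma (6.3). □

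### 7.2 Four Constraints

A second variable lets us compose functions. We build one circuit in the variables $(s,y)$, adding gates as we go. Let $I=[-1,1]$. A function on $I$ or $I^2$ is *computed* if it agrees there with a function of the circuit. A number $\varepsilon\in(0,1]$ is *available* if $\varepsilon s$ and $-\varepsilon s$ are computed. An available number may be far too long to write down.

**Lemma 7.2** *Each of the following takes a constant number of further gates.*

(a) *From $g(s,y)$, compute $\min_{y\in I}g(s,y)$ or $\min_{s\in I}g(s,y)$.*

(b) *From $g(s)$, compute $g(y)$.*

(c) *From $g(s)$ and an available $\varepsilon$, compute $\varepsilon g(s)$. In particular, products of available numbers are available.*

**Proof:** Let $L$ bound the global Lipschitz constant of the circuit function $g$, and also its absolute value on $I^2$.

For (a), add $L\max(0,|y|-1)$ to $g$, and minimize the second argument over $[y-2,y+2]$. For $y\in I$ this interval contains $I$, and leaving $I$ gains nothing. The other variable is symmetric. For (b) and (c), use
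$$g(y)=\min_{s\in I}\bigl[g(s)+L|s-y|\bigr],\qquad \varepsilon g(s)=\min_{y\in I}\bigl[\varepsilon Ly+\max(0,\ g(s)-Ly)\bigr].\qquad\square$$

Constructions (a) and (b) increase the bound $L$ by a constant factor. In (c), the coefficient $L$ need only bound $|g|$ on $I$. In all our uses of (c), such a bound has length at most a fixed polynomial in the input size. Polynomially many uses of the lemma therefore give a circuit of polynomial size.

**Lemma 7.3** *Let $h=2^{-2^k}$. With $O(k)$ gates we can make $h$ available and compute*
$$T_h(s)=\max_{a\in h\mathbb Z}(2as-a^2)=s^2-\delta_h(s)^2,\qquad\text{where }\delta_h(s)=\operatorname{dist}(s,h\mathbb Z).$$

**Proof:** We also compute $C_h=T_h+h\delta_h$, which is the piecewise linear interpolant of $s^2$ on $h\mathbb Z$. For $h=1/2$, both functions are maxima of at most five affine functions on $I$. We show how to pass from $h$ to $h^2$, which is available by Lemma (7.2).

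Let $G$ stand for $T$ or $C$, and put $y^*=\delta_h(s)/h\in[0,1/2]$. Since $s\equiv\pm hy^*$ modulo $h$, and $h\in h^2\mathbb Z$, we have $\delta_{h^2}(s)=h\,\delta_h(y^*)$. Substitution gives $G_{h^2}(s)=T_h(s)+h^2G_h(y^*)$. We claim that
$$G_{h^2}(s)=\min_{y\in I}\Bigl[\max\bigl(T_h(s),\ C_h(s)-h^2y\bigr)+h^2G_h(y)\Bigr].$$
The bracket equals $T_h(s)+h^2[\max(0,y^*-y)+G_h(y)]$. The slopes of $G_h$ are non-negative on $[0,1]$ and at most $1$ on $[-1,1/2]$. So the minimum is attained at $y^*$, as claimed. □

Let $S\subset I$ be finite. A map $\pi:S\to S$ is *represented* if, for some available $\varepsilon$, we have computed four functions with
$$f_e^{\pm}(s)=s^2\pm\varepsilon\,\pi(s)^e\qquad\text{for all }s\in S\text{ and }e\in\{1,2\}.$$
The functions with $e=2$ serve to cancel an unwanted term that arises in composition.

**Lemma 7.4** *If $\pi$ is represented by functions that are $L$-Lipschitz on $I$, then so is $\pi\circ\pi$, after a constant number of further gates.*

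**Proof:** For each of the four functions $f=f_e^\pm$, put
$$\hat f(s)=\frac1{L+1}\Bigl(f_2^-(s)+\min_{y\in I}\Bigl[L\max\bigl(f_1^+(s)-\varepsilon y,\ f_1^-(s)+\varepsilon y\bigr)+\varepsilon f(y)\Bigr]\Bigr).$$
This is computed by Lemma (7.2). Its Lipschitz constant on $I$ is at most $(L+L^2)/(L+1)=L$.

For $s\in S$ the bracket equals $Ls^2+\varepsilon\bigl(L|\pi(s)-y|+f(y)\bigr)$, which is least at $y=\pi(s)$. Hence
$$(L+1)\hat f(s)=s^2-\varepsilon\pi(s)^2+Ls^2+\varepsilon\bigl(\pi(s)^2\pm\varepsilon\,\pi(\pi(s))^e\bigr).$$
So $\hat f(s)=s^2\pm\varepsilon'\pi(\pi(s))^e$, where $\varepsilon'=\varepsilon^2/(L+1)$ is available. □

**Lemma 7.5** *For convex circuits in two variables with output $f$, and rational $x\in I^2$, deciding whether $f(x)\le0$ is* `EXPTIME-hard`.

**Proof:** Fix a deterministic one-tape machine that runs in exponential time and never moves left of its input. On acceptance it erases the tape and the head disappears. On rejection the head stays in place forever.

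Encode the content of a cell, including the state if the head is there, by a digit less than $B/2$, where $B\ge4$ is a fixed power of two. The digit $0$ is a blank without the head. The next content of a cell is a function $r$ of the cell and its two neighbours, with $r(0,0,0)=0$.

*The computation as an iterated map.* Given an input, choose $K=2^k\ge8$, with $k$ polynomial in its length, so that the run ends within $K$ steps and uses only the cells $3,\ldots,K-2$. Write the configurations one after another, $K$ digits each. The two cells at either end of a configuration are always $0$, so the resulting sequence satisfies $d_{i+K+1}=r(d_i,d_{i+1},d_{i+2})$ for all $i\ge1$.

Let $S\subset[0,1/2]$ be the set of base $B$ numbers $0.d_1\ldots d_{K+1}$ with all digits less than $B/2$. Put $\theta=B^{-K-1}$ and define $\psi:S\to S$ by
$$\psi(s)=Bs-d_1+\theta\,r(d_1,d_2,d_3).$$
The map $\psi$ slides a window of length $K+1$ along the sequence. The first window $s_0$ has polynomial bit length, because its digits beyond the input are zero. The machine accepts if and only if the $K^2$-fold iterate of $\psi$ sends $s_0$ to $0$.

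*Representing $\psi$.* By Lemmas (7.2) and (7.3), $\theta$ and $\theta^2$ are available, and we can compute $T_h$ for some $h\le\theta$. Put $\kappa=B^{-3}/2$. Each triple $j=(d_1,d_2,d_3)$ gives an interval $[a_j,b_j]$, with $a_j=0.d_1d_2d_3$ and $b_j=a_j+\kappa$. It contains the points of $S$ that begin with $j$. Distinct intervals are at distance at least $\kappa$. Their endpoints, and all points of $S$, lie in $h\mathbb Z$. Compute
$$q_j(s)=\min_{y\in I}\Bigl[T_h(y)+\max\bigl(2a_j(s-y),\ 2b_j(s-y)\bigr)\Bigr].$$

If $s\in S\cap[a_j,b_j]$, the bracket is at least $(2sy-s^2)+2s(s-y)=s^2$, with equality at $y=s$. So $q_j(s)=s^2$. For any other $s\in S$, taking $y$ to be the nearer endpoint gives $q_j(s)\le s^2-\kappa^2$.

Let $\psi_j$ be the affine formula for $\psi$ on the $j$-th interval. Then $|\psi_j|\le B$ on $S$. Put $\varepsilon=\kappa^2/(4B^2)$. The quadratic polynomial $s^2\pm\varepsilon\psi_j(s)^e$ has an explicit leading coefficient, which is at least $1/2$. Its other coefficients are explicit polynomials of degree at most two in $\theta$. Replacing its monomial $s^2$ by $q_j(s)$ therefore gives a computed function.

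On $S\cap[a_j,b_j]$ this function equals $s^2\pm\varepsilon\psi(s)^e$. On the rest of $S$ it is at most
$$s^2+\varepsilon B^2-\kappa^2/2\ \le\ s^2-\varepsilon\ \le\ s^2\pm\varepsilon\psi(s)^e.$$
So the maximum over the constantly many triples $j$ serves as $f_e^\pm$, and $\psi$ is represented.

*Squaring.* Apply Lemma (7.4) $2k$ times. The final function $f_1^+$ satisfies $f_1^+(s_0)=s_0^2+\varepsilon''\pi(s_0)$, where $\varepsilon''>0$ and $\pi$ is the $K^2$-fold iterate of $\psi$. The machine accepts if and only if $f_1^+-s_0^2$ is non-positive at $(s_0,0)$. □

**Theorem 7.3** *Deciding $m$-QLPs is* `EXPTIME-complete` *for every fixed $m\ge4$, and also when $m$ is part of the input.*

**Proof:** Hardness for $m=4$ follows from Lemma (7.5), Theorem (5.1) with $d=2$, and Lemma (6.1). For larger $m$, add trivial rows. Membership is Lemma (6.4). □

**Corollary 7.1** *For each $k$ there is a true $4$-QLP of size polynomial in $k$ whose first variable is existential and has $2^{-2^k}$ as its only winning value. There is also a game with four rows, of size polynomial in $k$, whose winning set has more than $2^{2^k}$ facets.*

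**Proof:** Let $h=2^{-2^k}$. The constants $\pm h$ are computed by Lemmas (7.2) and (7.3), and hence so is $|s-h|$. By Theorem (5.1) with $x=(s,0)$ and $y=0$, the board $(s,0,c-s,c-s)$ is winning for $s\in I$ exactly when $s=h$. Make $s\in I$ the first variable, with column $(-1,0,1,1)$ and right-hand side $(0,0,c,c)$.

For the second claim, compile $T_h$. Over $s\in I$, a plane section of $W$ is the epigraph of $T_h$, which has more than $1/h$ edges. □

### 7.3 Totally Unimodular Matrices

**Lemma 7.6** *There is a fixed finite set of vectors with entries in $\{0,\pm1,-2\}$ such that deciding QLPs with columns from this set is* `EXPTIME-hard`.

**Proof:** Take a $4$-QLP with integer data and ranges $[0,1]$. We first rewrite it as a program on eight real registers $A_1,\ldots,A_4,Z,U,V,V'$, all initially zero. Let $s$ denote their contents. There are two kinds of instruction:

- A designated player adds a number from a given interval to one register.
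- A test $\ell(s)\le\theta$ is made, where $\ell$ is a non-zero linear form with coefficients in $\{0,\pm1\}$. Player $\mathbf X$ loses if it fails.

To assign to a register such a form in the other registers, or zero, let $\mathbf X$ add a number from a large interval, and then make two tests.

For each variable $z_j$, set $Z:=0$ and let the owner add $z_j$ to $Z$. For each $i$, compute $a_{ij}Z$ in $U$ from the binary digits of $a_{ij}$. This starts with $U:=0$ and repeats $V:=U$, $V':=U$, $U:=V+V'+cZ$, with $c\in\{0,\pm1\}$. Then set $V:=A_i$ and $A_i:=V+U$. At the end, test $A_i\le b_i$ for each $i$. Player $\mathbf X$ wins this program exactly when the QLP is true.

We now build a game with one row for each form $\ell$, and a control row $0$. The board of a state $s$ has $b_\ell=-\ell(s)$ and $b_0=0$. Let $N_0$ bound all $|\ell(s)|$ over all states that the additions can produce, ignoring the tests. Working backwards, we maintain two properties. First, $W\subseteq\{b_0\ge0\}$. Second, for every state that can be produced at the current instruction, its board lies in $W$ exactly when $\mathbf X$ wins the rest of the program.

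Start with the translated orthant $\mathbb R^m_+-N_0(\mathbf 1-e_0)$. An addition is a move in one of eight fixed directions, which leaves row $0$ alone. For a test $\ell(s)\le\theta$, take $\Lambda$ and $\mu_\ell$ from the current game, and put
$$M=3\Lambda+N_0+2|\theta|,\qquad D=M-\mu_\ell-\theta.$$
Prepend the existential move $[0,M(e_0-e_\ell)]$, and call the new winning set $W_1$. It lies in $\{b_0\ge0\}$ and agrees with $W$ on $\{b_0=0\}$.

Next prepend the universal move $[0,D(3e_\ell-2\cdot\mathbf 1)]$. Its far endpoint lowers row $\ell$ by $D$, and raises every other row to at least $2D-N_0\ge\Lambda+M$. By Lemma (2.1)(c), the resulting board lies in $W_1$ if and only if $b_\ell-D\ge\mu_\ell-M$. This says that $\ell(s)\le\theta$, so both properties are maintained.

Each test multiplies the weight by a constant and adds $O(N_0+|\theta|)$. The game therefore has polynomial size. □

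**Theorem 7.4** *There is a constant $m_0$ such that deciding $m_0$-QLPs with a totally unimodular matrix is* `EXPTIME-complete`.

**Proof:** Take an instance from Lemma (7.6) and group its variables by column. The constraints depend only on the group sums $\sigma_g$. To remove the coefficients $-2$, append an existential variable $\sigma'_g$ as a new group, constrain it to equal $\sigma_g$, and write $-\sigma_g-\sigma'_g$.

Let $M$ bound the absolute values of all group sums and right-hand sides. Create nodes $g^+$ and $g^-$, and put $\xi_{g^\pm}=M\pm\sigma_g\in[0,2M]$. Constraint $i$ now has the form
$$\sum_{v\in U_i}\xi_v\le\beta_i,\qquad\text{with }\beta_i\ge0. \tag{8}$$

We check these constraints in a flow network. Each node $g^\pm$ has supply $M$, and a sink $o$ demands the total supply. Each variable of group $g$ is the flow on an arc from $g^-$ to $g^+$. So node $v$ must dispose of $\xi_v$ through the following new arcs, all of which have lower bound $0$.

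- Each $v$ has its own path to $o$, with arcs of capacity $2M$. The path consists of one *gate* $(v,i)$ for each $i$ with $v\in U_i$, followed by a last arc into $o$.
- Each constraint $i$ has three nodes $a_i,a_i',c_i$, and a *switch* arc $a_i'\to a_i$ of capacity $2M|U_i|+\beta_i$.
- Each gate $(v,i)$ has three further arcs of capacity $2M$: from $a_i$ to its tail, from its head to $a_i'$, and from its tail to $c_i$.
- The arcs $a_i\to o$, $o\to c_i$ and $c_i\to a_i'$ have capacity $\beta_i$.

Append the switches to the quantifier string as universal variables, followed by the other new arcs as existential variables. The constraints are flow conservation. By convexity, it suffices to consider switches that are empty or full. An empty switch $i$ forces zero flow on all arcs at $a_i$, $a_i'$ and $c_i$. A full one saturates all arcs at $a_i$ and $a_i'$.

Suppose that only switch $i$ is full and that a flow exists. For $v\in U_i$, the tail of gate $(v,i)$ has $\xi_v+2M$ to dispose of, so it sends at least $\xi_v$ to $c_i$. Only $\beta_i$ can leave $c_i$. Hence (8) holds for $i$.

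Conversely, suppose that (8) holds for all $i$, and let any set of switches be full. Send $\xi_v$ along its path to the tail of the first gate $(v,i)$ whose switch is full, and from there to $c_i$. If there is no such gate, send it to $o$. For each full switch $i$, circulate $2M$ through the switch and each of its gates. Top up the inflow of $c_i$ to $\beta_i$ from $o$, and send this amount through $a_i'$ and $a_i$ to $o$. This is a feasible flow.

The number of nodes is a constant. The constraint matrix is a node-arc incidence matrix stacked on its negative, and is therefore totally unimodular. Membership is Lemma (6.4). □

**Remark 7.1** *Adding the ranges as unit rows preserves total unimodularity, so this hardness also applies to System (2) of [Sub03]. The polynomial bound asserted there relies on total unimodularity being preserved by Fourier-Motzkin elimination, which is false. The forms $u+z+v$, $u+z$, $-z$ and $-z-v$ give an interval matrix, up to the signs of its rows. Eliminating $z$ produces both $u+v$ and $u-v$, whose determinant is $-2$.*

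## 8 Conclusion

We have determined the complexity of QLPs with bounded ranges and binary data, for every fixed number of constraints. The problem passes from `P` to `PSPACE-complete` to `EXPTIME-complete` as that number goes from two to three to four. Two observations help to explain this.

1. The three cases match the size of the winning set. It has linearly many facets with two rows and at most exponentially many with three. With four rows it can have doubly exponentially many, so no rule for pruning redundant constraints keeps quantifier elimination singly exponential.
2. Two rows suffice for storage, and the remaining rows carry the arguments of the stored functions. One argument permits shifts and Boolean operations. Two permit composition, and hence repeated squaring.

The following questions remain open.

1. What is the complexity of $3$-QLPs and $4$-QLPs when the data are written in unary? Our reductions use exponentially large numbers.
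2. What is the least number of rows for which totally unimodular QLPs are hard?
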